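# Universality of sparsistency for $\ell_1$-penalized M-estimators under log-concave predictors, with applications to linear SVM and logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian predictors, the condition for an $\ell_1$-penalized M-estimator to select the correct variables does not depend on the loss. In fixed dimension this can fail for other distributions. We show that high dimension restores it. Let the response depend on $q$ of $p$ predictors through a single index with an unknown link. For symmetric log-concave predictors and almost all sign patterns, sign consistency is governed by the irrepresentable condition of the Lasso, for a wide class of convex and possibly misspecified losses. For smooth losses such as the logistic loss we find the exact sample size, of order $q\log p$, at which a sign-correct estimate appears on the regularization path. It depends on the predictors only through their covariance. For the hinge loss, $q^{5/3}$ observations suffice up to logarithmic factors. Without symmetry, one explicit third-moment correction enters. It can make the SVM fail where logistic regression succeeds, even when the predictors are uncorrelated.

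## 1 Introduction

Given independent copies $(Y_i,X_i)$, $i\le n$, of a response $Y$ and predictors $X\in\mathbb R^p$, a common way to select variables is to compute

$$(\hat a,\hat b)\in\arg\min_{a\in\mathbb R,\ b\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(Y_i,a+X_i^Tb)+\lambda\|b\|_1,\tag{1}$$

with $\ell$ convex in its second argument. Suppose that $Y$ depends on $X$ only through $X^T\beta$, where $\beta$ has support $\mathcal A$ of size $q$ and signs $s\in\{\pm1\}^q$. An estimate is *sign-correct* if $\operatorname{sign}(\hat b)=\operatorname{sign}(\beta)$. We ask when the regularization path contains such an estimate, and how the answer depends on the loss.

Write $\Sigma$ for the covariance of $X$ and $\Sigma_{\mathcal A}$ for its active block. For least squares in a linear model, the answer is governed by the irrepresentable condition $\eta>0$ (Zhao and Yu, 2006), where

$$\eta=1-\|\omega\|_\infty,\qquad \omega=\Sigma_{\mathcal A^c\mathcal A}\Sigma_{\mathcal A}^{-1}s .$$

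Wainwright (2009) found a sharp sample size threshold in that model for standard Gaussian predictors. Rocha, Wang and Yu (2009) treated general losses with $p$ fixed. Their condition involves the Hessian of the risk. They showed that it reduces to $\eta>0$ under Gaussian predictors, and found numerically that SVM and logistic regression can disagree otherwise. They left growing dimension open.

Later work follows two lines. The first assumes that the minimizer of the risk is sparse and puts conditions on the Hessian (van de Geer and Müller, 2012; Lee, Sun and Taylor, 2015; Li et al., 2015). For logistic regression it typically asks for at least $q^2\log p$ observations. The second allows a misspecified loss (Neykov, Liu and Cai, 2016; Rejchel and Bogdan, 2020). Following Brillinger (1982) and Li and Duan (1989), it assumes Gaussian predictors or linear conditional means. Linearity in every direction forces $X$ to be elliptical (Eaton, 1986).

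The usual defense of linearity is that it holds approximately in most directions (Hall and Li, 1993; Steinberger and Leeb, 2018). Those approximations are too coarse for model selection, which requires $p$ inequalities to hold with precision $q^{-1/2}$. Erdogdu, Bayati and Dicker (2016) obtain finer bounds for population minimizers, but assume that certain conditional moments are exactly constant. Universality theorems such as that of Montanari and Saeed (2022) concern training and test errors, which do not detect one wrongly selected variable.

We assume that $X$ is log-concave, with no independence or linearity. As in Candès and Plan (2009), we allow a small exceptional set of sign patterns. Our first result represents the estimate and its optimality conditions in sup-norm, uniformly in $\lambda$. The only departure from the Gaussian formula is a third-moment term. Our second result shows that, when this term is small, $\eta$ decides sign consistency for all the losses considered. Our third result gives the exact sample size threshold for smooth losses. Even for least squares, it carries Wainwright's threshold to nonlinear links and dependent non-Gaussian predictors.

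Section 2 gives the representation and Section 3 its consequences for model selection. Section 4 compares SVM and logistic regression, and Section 5 discusses the limits of the results. Proofs are in Appendix A.

## 2 Asymptotic representation of $\ell_1$-penalized M-estimators

The loss and the *link*, meaning the law of $Y$ given $X^T\beta$, are fixed. The design and $\beta$ may vary with $n$. Put

$$L=\log(np),\qquad\tau=\lambda\sqrt q .$$

We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\mathbb P_n$, $\mathbb P$ for sample and population averages. Constants $C$ may depend on the loss, the link and the constants $K,M$ below. The symbol $\tilde O(x)$ denotes a quantity bounded by $Cx$ times an absolute power of $L$.

### 2.1 Predictors

**Design Assumptions (DA)**

- **D1.** $X$ is centered and log-concave, $\Sigma_{jj}\le K$ for all $j$, and the eigenvalues of $\Sigma_{\mathcal A}$ lie in $[1/K,K]$.
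- **D2.** $\beta_{\mathcal A}=Ds/\sqrt q$, where $D$ is diagonal with entries in $[1/K,K]$ and $\operatorname{tr}(D\Sigma_{\mathcal A}D)=q$.
- **D3.** $\min_t\|\Sigma_{\mathcal A}^{-1}-tD\|_F$ is either zero or at least $\sqrt q/K$.
- **D4.** $n/q\to\infty$ and $q\ge L^{C_0}$, for a sufficiently large absolute constant $C_0$.

D1 allows, for example, the uniform law on a convex body of any shape. D4 allows $p$ to be exponential in a small power of $q$. D3 provides a well-conditioned basis for the plane spanned by $\beta_{\mathcal A}$ and the shrinkage direction $\Sigma_{\mathcal A}^{-1}s$. Indeed, Gram–Schmidt gives matrices $D_1=D$ and $D_2$ of bounded operator norm, and a bounded $e\in\mathbb R^2$, such that

$$\operatorname{tr}(D_l^T\Sigma_{\mathcal A}D_m)=q\,\mathbb 1\{l=m\},\qquad\Sigma_{\mathcal A}^{-1}=e_1D_1+e_2D_2 .$$

If the minimum in D3 is zero, then $e_2=0$ and any such $D_2$ will do.

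Define $\xi\in\mathbb R^2$ by $\xi_l=X_{\mathcal A}^TD_ls/\sqrt q$, so that $\xi_1=X^T\beta$. Put $V=\Sigma_{\mathcal A}^{-1/2}X_{\mathcal A}$ and

$$R_j=(\Sigma_{\mathcal A}^{-1}X_{\mathcal A})_j\quad(j\in\mathcal A),\qquad R_j=X_j-\Sigma_{j\mathcal A}\Sigma_{\mathcal A}^{-1}X_{\mathcal A}\quad(j\notin\mathcal A).$$

Let $\mathcal R$ consist of the $R_j$ and the coordinates of $V$. For $R\in\mathcal R$, define the $2\times2$ *skewness matrix* by

$$S(R)_{lm}=\tfrac1q\,\mathbb E\big[R\,X_{\mathcal A}^TD_lD_m^TX_{\mathcal A}\big],\qquad S_j=S(R_j).$$

Throughout, $g\sim N(0,I_2)$.

**Lemma 1.** *Under DA, all but a fraction $O(1/(np))$ of the sign vectors $s$ have the following properties. They hold simultaneously for all measurable $f$ with $|f(x)|\le1+|x|^2$, all $R,R'\in\mathcal R$ and all unit $u\in\mathbb R^q$.*

*a) For $W\in\{1,\ R,\ RR',\ R\,u^TV\}$, we have $\mathbb E[Wf(\xi)]=\mathbb E[W]\,\mathbb E[f(g)]+\tilde O(q^{-1/2})$.*

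*b) $\mathbb E[Rf(\xi)]=\mathbb E[R\xi]^T\mathbb E[gf(g)]+\tfrac12\langle S(R),\mathbb E[(gg^T-I)f(g)]\rangle+\tilde O(q^{-1})$.*

*c) $\|\Sigma_{\mathcal A}^{-1}s\|_\infty+\|\omega\|_\infty\le C\sqrt L$.*

We call these sign vectors *typical*. From now on $s$ is typical, and probabilities refer to the sample.

### 2.2 Loss functions

Normalize $\ell(y,0)=0$, and let $\psi(y,u)$ be minus the right derivative of $\ell(y,\cdot)$. Draw $Y_g$ from the link at index value $g_1$. For $(a,c)\in\mathbb R\times\mathbb R^2$, the *Gaussian risk* is

$$r(a,c)=\mathbb E\,\ell(Y_g,a+c^Tg).$$

**Loss Assumptions (LA)**

- **L1.** $\ell(y,\cdot)$ is convex, and $r$ has a unique minimizer $(a^*,c^*)$, with $c_1^*>0$.
- **L2.** One of the following holds.
  - *Smooth case.* $Y$ lies in a compact set $\mathcal Y\subset\mathbb R$. The functions $\psi$ and $\psi'=\partial_u\psi$ are Lipschitz on $\mathcal Y\times\mathbb R$, and $\psi'<0$.
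  - *Lipschitz case.* $\psi$ is bounded, and $\bar\psi(z,u)=\mathbb E[\psi(Y,u)\mid X^T\beta=z]$ satisfies
  $$\bar\psi(z,u)-\bar\psi(z,u')=\int_{(u,u']}w(z,v)\,\mu(dv)\qquad(u<u').$$
  Here $0<w\le K$, $w$ is $K$-Lipschitz in $z$, and $\mu$ is a nonzero measure with mass at most $K$ on every unit interval.

By symmetry $c_2^*=0$. In the smooth case the link need only be measurable.

With $\psi_g=\psi(Y_g,a+c^Tg)$, define the following functions of $(a,c)$:

$$h=\partial_a^2r,\qquad A=\mathbb E[\psi_gg_1]+hc_1,\qquad Q=\tfrac12\mathbb E[\psi_g(gg^T-I)],\qquad\sigma^2=\mathbb E\psi_g^2 .\tag{2}$$

They are continuous and $h>0$, on the set $c\ne0$ in the Lipschitz case and everywhere in the smooth case. At $(a^*,c^*)$ we have $A=hc_1^*>0$.

In the smooth case, let $(a_\tau,c_\tau)$ minimize $r(a,c)+\tau e^Tc$. Let $\mathcal T_M$ be the set of $\tau\ge0$ for which this minimizer exists and has norm at most $M$. This set is bounded. We write $h_\tau,A_\tau,Q_\tau,\sigma_\tau$ for the values of (2) at $(a_\tau,c_\tau)$.

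### 2.3 Representation of the restricted estimates

A *restricted estimate* minimizes $\mathbb P_n\ell(Y,a+X^Tb)+\lambda s^Tb_{\mathcal A}$ over $b$ supported on $\mathcal A$. It comes with scores $\hat\psi_i\in-\partial\ell(Y_i,\hat a+X_i^T\hat b)$ satisfying $\mathbb P_n\hat\psi=0$ and $\mathbb P_n[\hat\psi X_{\mathcal A}]=\lambda s$. Hence

$$\mathbb P_n[\hat\psi R_j]=\lambda(\Sigma_{\mathcal A}^{-1}s)_j\quad(j\in\mathcal A),\qquad\mathbb P_n[\hat\psi X_j]=\lambda\omega_j+\mathbb P_n[\hat\psi R_j]\quad(j\notin\mathcal A).\tag{3}$$

The sign-correct minimizers of (1) are exactly the restricted estimates for which, with some choice of scores,

$$s_j\hat b_j>0\quad(j\in\mathcal A),\qquad|\mathbb P_n[\hat\psi X_j]|\le\lambda\quad(j\notin\mathcal A).\tag{4}$$

Let $\hat c$ be the coefficient vector in the population regression of $X^T\hat b$ on $\xi$.

**Theorem 2.** *Assume DA and LA, and fix $M$. With probability tending to one, the following holds simultaneously for all the estimates described in (a) or (b). There are $A,h,Q$, not depending on $j$, such that*

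$$\max_{j\le p}\Big|\mathbb P_n[\hat\psi R_j]-\big(A\beta_j-h\hat b_j+\langle Q,S_j\rangle+N_j\big)\Big|\le\Delta .\tag{5}$$

*a) In the smooth case, the restricted estimate exists and is unique for every $\tau\in\mathcal T_M$. It satisfies (5) with $(A,h,Q)=(A_\tau,h_\tau,Q_\tau)+o(1)$ and*

$$N_j=(\mathbb P_n-\mathbb P)\big[\psi(Y,a_\tau+c_\tau^T\xi)R_j\big],\qquad\Delta=o\big(\sqrt{L/n}\big)+\tilde O(q^{-1}).$$

*b) In the Lipschitz case, take any $\tau\ge0$, any restricted estimate with $|\hat a|+|\hat b|\le M$ and $s^T\hat b_{\mathcal A}\ge\sqrt q/M$, and any choice of its scores. Then (5) holds with $(A,h,Q)$ within $o(1)$ of their values at $(\hat a,\hat c)$, and*

$$N_j=0,\qquad\Delta=\tilde O\big(q^{-3/4}+(q/n)^{3/4}\big).$$

Part (a) requires only $n/q\to\infty$, at any rate. This is what makes an exact threshold accessible.

## 3 Model selection consistency of $\ell_1$-penalized M-estimators

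Define the *skewness index* $\varsigma=\sqrt q\,\max_j\|S_j\|_F$. It is zero when $X$ and $-X$ have the same law. It is $O(q^{-1/2})$ when the coordinates of $X$ are independent, even if they are skewed. Put

$$\varepsilon_n=\begin{cases}\varsigma+\sqrt{qL/n}+\tilde O(q^{-1/2})&\text{in the smooth case,}\\[2pt]\varsigma+\tilde O\big(q^{-1/4}+q^{5/4}n^{-3/4}\big)&\text{in the Lipschitz case,}\end{cases}$$

with the logarithmic factors supplied by Theorem 2.

**Theorem 3.** *Assume DA and LA, and fix $M$. There is a constant $C$ such that the following holds with probability tending to one.*

*a) If $\eta>0$, then (1) has a minimizer, and all its minimizers are sign-correct, whenever*

$$\frac{C\varepsilon_n}{\eta}\le\tau\le\frac1{C\|\Sigma_{\mathcal A}^{-1}s\|_\infty}.$$

*b) If $\eta<0$, no minimizer with $\tau\ge C\varepsilon_n/|\eta|$ is sign-correct. In the Lipschitz case this assertion concerns minimizers with $\|\hat b\|_1\ge\sqrt q/M$.*

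Suppose that $X$ is symmetric and $\eta$ is positive and bounded away from zero. For smooth losses the interval in (a) is nonempty once $n\ge CqL\|\Sigma_{\mathcal A}^{-1}s\|_\infty^2$. For Lipschitz losses it is nonempty once $n\ge q^{5/3}L^C$. The minimizer of the population risk need not be sparse in either case.

### 3.1 The exact sample size for smooth losses

For $z\in\mathbb R^p$, let

$$\Xi_\tau(z)=\max\Big\{\max_{j\in\mathcal A}s_j\big(\lambda(\Sigma_{\mathcal A}^{-1}s)_j-A_\tau\beta_j-z_j\big),\ \max_{j\notin\mathcal A}\big(|\lambda\omega_j+z_j|-\lambda\big)\Big\}.$$

Let $G$ be centered Gaussian with the covariance of $(R_j)_{j\le p}$. This covariance is block diagonal, with blocks $\Sigma_{\mathcal A}^{-1}$ and the Schur complement of $\Sigma_{\mathcal A}$ in $\Sigma$. Define

$$\Gamma_n=\sqrt{n/L}\ \inf_{\tau\in\mathcal T_M}\mathbb E\,\Xi_\tau\big(\sigma_\tau G/\sqrt n\big).$$

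The law of $X$ enters $\Gamma_n$ only through $\Sigma$.

**Theorem 4.** *Assume DA and the smooth case of LA, with $\varsigma\to0$ and $n\le KqL$. Let $M$ be a sufficiently large constant. The probability that (1) has a sign-correct minimizer for some $\lambda\ge0$ tends to one if $\limsup\Gamma_n<0$. It tends to zero if $\liminf\Gamma_n>0$.*

**Corollary 5.** *Suppose in addition that $\Sigma=I$, $D=I$, $\sigma_0>0$ and $q=p^{\gamma+o(1)}$ with $0<\gamma<1$. Let $n/(2q\log p)\to\nu\in(0,\infty)$. The probability in Theorem 4 tends to one if $\nu>\nu^*$ and to zero if $\nu<\nu^*$, where*

$$\nu^*=\inf_{\tau>0:\ c_{\tau,1}>0}\ \sigma_\tau^2\,\max\Big\{\frac1{\tau^2},\ \frac{\gamma}{h_\tau^2c_{\tau,1}^2}\Big\}.$$

For least squares, put $m_1=\mathbb E[Y_gg_1]$. Then $h_\tau=1$, $c_{\tau,1}=m_1-\tau$ and $\sigma_\tau^2=\operatorname{var}Y_g-m_1^2+\tau^2$. The infimum is attained where the two terms agree, which gives

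$$\nu^*=1+(1+\sqrt\gamma)^2\Big(\frac{\operatorname{var}Y_g}{m_1^2}-1\Big).$$

The first term corresponds to Wainwright's $2q\log p$. The second is the cost of noise and nonlinearity.

## 4 Application to SVM and logistic regression classifiers

Let $Y\in\{\pm1\}$ and $\pi(z)=\mathbb P(Y=1\mid X^T\beta=z)$. The logistic loss belongs to the smooth case for every $\pi$. For the hinge loss,

$$\bar\psi(z,u)=\pi(z)\mathbb 1\{u<1\}-(1-\pi(z))\mathbb 1\{u\ge-1\}.$$

It belongs to the Lipschitz case when $\pi$ is Lipschitz and $0<\pi<1$, with $\mu$ the counting measure on $\{\pm1\}$. For the SVM, the requirement $c_1^*>0$ in L1 limits class imbalance; see Koo et al. (2008).

Theorem 3 therefore gives both classifiers the same selection condition under symmetric log-concave predictors, whether or not the logistic model is correct. The next result shows that the skewness term cannot be omitted.

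**Proposition 6.** *There are a logistic link and designs satisfying DA, with $\Sigma=I$ and hence $\eta=1$, for which the following holds for every $M$ with probability tending to one. The logistic regression path contains a sign-correct estimate. The SVM path contains no sign-correct estimate with $\|\hat b\|_1\ge\sqrt q/M$.*

In this example, one irrelevant predictor is correlated with the length $|X_{\mathcal A}|$ of the relevant ones. Few predictors can behave in this way. If $\|\Sigma\|\le K$, then Bessel's inequality and the Poincaré inequality (F2) below give $\sum_jq\|S_j\|_F^2\le C\log q$. So skewness shifts at most $O(\log q)$ of the $p$ conditions in (4) by more than a fixed multiple of $q^{-1/2}$.

## 5 Discussion and concluding remarks

In fixed dimension, the selection condition of Rocha, Wang and Yu depends on the conditional moments of the predictors at every value of the index. With many active log-concave predictors, the first three unconditional moments suffice. Under symmetry, the covariance decides whether the signs can be recovered, and the loss affects how many observations are needed.

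The results have limits. We make no claim about atypical signs, or about Gaussian mixtures that are not log-concave. The exact threshold is proved only for smooth losses. For the hinge loss we do not claim that the exponent $5/3$ is optimal, and the converse excludes very small penalties and estimates shrunk almost to zero.

## A Proofs of theoretical results

### A.1 Notation and known facts

A quantity is *negligible* if it is $O((np)^{-k})$ for every $k$. Put $B_l=\Sigma_{\mathcal A}^{1/2}D_l$ and

$$\theta(c)=(c_1B_1+c_2B_2)s/\sqrt q,\qquad\text{so that }\theta(c)^TV=c^T\xi .$$

For $b$ supported on $\mathcal A$, write $\theta=\Sigma_{\mathcal A}^{1/2}b_{\mathcal A}=\theta(c)+\delta$, with $\delta$ orthogonal to the plane $\theta(\mathbb R^2)$. Then

$$\lambda s^Tb_{\mathcal A}=\tau\,\theta(e)^T\theta,\qquad b_j=\mathbb E[R_jV]^T\theta\quad(j\le p).$$

We also write $x=(1,V)$ and $\vartheta=(a,\theta)$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

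**(F1)** Marginals of log-concave functions are log-concave. Linear functionals $R$ of a log-concave vector satisfy $\|R\|_k\le Ck\|R\|_2$. An isotropic log-concave density in dimension at most four is bounded by $Ce^{-|z|/C}$. See Brazitikos et al. (2014). In particular, truncating a linear functional of bounded variance at $L^2$ has negligible effect.

**(F2)** $\operatorname{var}f(V)\le C\log q\ \mathbb E|\nabla f(V)|^2$ (Klartag, 2023). Consequently $\|f-\mathbb Ef\|_k\le Ck\sqrt L\,\||\nabla f|\|_k$ for $k\ge2$. In particular, $|x|\le3\sqrt q$ except with negligible probability.

**(F3)** For an isotropic log-concave $V\in\mathbb R^q$ and $n\ge q$, we have $\|\mathbb P_nVV^T-I\|\le C\sqrt{q/n}$ with probability at least $1-2e^{-\sqrt q/C}$ (Adamczak et al., 2011).

**(F4)** For $F$ on $\{\pm1\}^q$, put $\partial_iF=(F|_{s_i=1}-F|_{s_i=-1})/2$. Under the uniform law, $\|F-\mathbb E_sF\|_k\le C\sqrt k\,\||\nabla F|\|_k$ for $k\ge2$ (Boucheron, Lugosi and Massart, 2013, Chapter 15). This extends to vector-valued $F$: apply it to $|F-\mathbb E_sF|$, and bound the mean by the Efron–Stein inequality.

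### A.2 Proof of results in Section 2

**Proof of Lemma 1.** We use second-order concentration of characteristic functions, as Bobkov, Chistyakov and Götze (2020) do on the sphere. Let $s$ be uniform. Part (c) is Hoeffding's inequality. By (F4), we may assume that the covariance of $\xi$ given $s$ is $I+\tilde O(q^{-1/2})$.

For $t\in\mathbb R^2$, put $z=(t_1B_1+t_2B_2)^TV/\sqrt q$. Then $t^T\xi=s^Tz$ and $\mathbb E|z|^2=|t|^2$. Let $F_W(s)=\mathbb E[We^{\mathrm is^Tz}]$.

*Step 1: $|t|\le L$.* In this step, bounds on functions of $s$ are in $L^k$ with $k=L$. Put $\nu_i=e^{-\mathrm is_iz_i}\sin z_i$. Then $\partial_i\partial_iF_W=0$ and, for $i\ne l$,

$$\partial_iF_W=\mathrm i\,\mathbb E[We^{\mathrm is^Tz}\nu_i],\qquad\partial_i\partial_lF_W=-\mathbb E[We^{\mathrm is^Tz}\nu_i\nu_l].$$

The map $V\mapsto\nu$ is $\tilde O(q^{-1/2})$-Lipschitz, and $|\mathbb E\nu_i|\le C\mathbb Ez_i^2=\tilde O(q^{-1})$. Thus (F2) gives $\|\mathbb E\nu\nu^*\|=\tilde O(q^{-1})$. From this and (F2), for every matrix $J$ with $\|J\|_F=1$,

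$$\begin{aligned}\operatorname{sd}(\nu^TJ\nu)&=\tilde O(q^{-1}),&\mathbb E\,\nu^TJ\nu&=\tilde O(q^{-1/2}),\\\operatorname{sd}(\nu^TJV)&=\tilde O(q^{-1/2}),&\mathbb E\,\nu^TJV&=\tilde O(1).\end{aligned}\tag{A-1}$$

Let $\Pi=\prod_i\cos z_i$, so that $\mathbb E_sF_W=\mathbb E[W\Pi]$. We have $|\Pi-e^{-|z|^2/2}|\le C\sum_iz_i^4$ and, by (F2), $\||z|^2-|t|^2\|_8=\tilde O(q^{-1/2})$. Therefore, in $L^4$,

$$\Pi=e^{-|t|^2/2}\big(1-\tfrac12(|z|^2-|t|^2)\big)+\tilde O(q^{-1}).\tag{A-2}$$

For $W=1,R,RR'$, Cauchy–Schwarz gives $|\nabla F_W|=\tilde O(q^{-1/2})$. By (F4) and (A-2),

$$F_W=e^{-|t|^2/2}\,\mathbb EW+\tilde O(q^{-1/2}).\tag{A-3}$$

In particular $F_R=\tilde O(q^{-1/2})$. Splitting each form in (A-1) into its mean and its centered part gives

$$\|\nabla F_{RV}\|_F\le\tilde O(q^{-1/2})+\tilde O(|F_R|),\qquad\|\nabla^2F_R\|_F\le\tilde O(q^{-1})+\tilde O(q^{-1/2}|F_R|).$$

The first bound, with $|\mathbb E[RV(\Pi-e^{-|t|^2/2})]|\le\|R(\Pi-e^{-|t|^2/2})\|_2$, proves (A-3) in Euclidean norm for the vector $W=RV$. The second bound and two applications of (F4) give

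$$F_R=\mathbb E_sF_R+s^T\mathbb E_s\nabla F_R+\tilde O(q^{-1}).$$

Since $|\sin z_i-z_i\cos z_i|\le|z_i|^3$, we have $\mathbb E_s\partial_iF_R=\mathrm i\,\mathbb E[Rz_i\Pi]+\tilde O(q^{-3/2})$. By (A-2) and $\|\mathbb Ezz^T\|=\tilde O(q^{-1})$, the vector $\mathbb E_s\nabla F_R$ is within Euclidean distance $\tilde O(q^{-1})$ of $\mathrm ie^{-|t|^2/2}\mathbb E[Rz]$. Khintchine's inequality now yields

$$F_R=e^{-|t|^2/2}\big(\mathrm i\,t^T\mathbb E[R\xi]-\tfrac12t^TS(R)t\big)+\tilde O(q^{-1}).\tag{A-4}$$

The main terms of (A-3) and (A-4) are the Fourier transforms of the approximating measures in (a) and (b).

*Step 2: $L\le|t|\le q/L^2$.* Let $z'$ be an independent copy of $z$, and put $Z^2=\sum_i\sin^2(z_i-z_i')$ with $Z\ge0$. Averaging over $s$ and using $\cos^2\le e^{-\sin^2}$ gives

$$\mathbb E_s|F_W|^2\le\mathbb E|W|^2\,(\mathbb Ee^{-Z^2})^{1/2}.$$

At least $q/C$ of the variables $(z_i-z_i')\sqrt q/|t|$ have variance in $[1/C,C]$, and hence bounded density. It follows that $\mathbb EZ^2\ge\min(|t|^2,q)/C$. Also, $Z$ is $C|t|/\sqrt q$-Lipschitz in $(V,V')$. The Poincaré inequality tensorizes, so

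$$\mathbb P\big(Z^2\le\tfrac14\mathbb EZ^2\big)\le C\exp\Big(-\frac{\min(\sqrt q,\ q/|t|)}{C\sqrt L}\Big).$$

Thus $\mathbb E_s|F_W|^2$ is negligible.

*Step 3: inversion.* Integrate the errors in Steps 1 and 2 over $t$. By Minkowski's and Markov's inequalities and a union bound over $R,R'$, the integrals obey the same bounds outside a fraction $O(1/(np))$ of the signs.

Split each linear factor of $W$ into positive and negative parts. By (F1), the density of $\xi$ weighted by $W$ is then a signed sum of at most four log-concave functions, each bounded by $Ce^{-|\cdot|/C}$. Such a function is unimodal on lines, so a shift by $v$ changes it by at most $C|v|$ in $L^1$. Convolution with a Gaussian kernel of width $L^3/q$ therefore changes the weighted density, and its approximant, by $\tilde O(q^{-1})$ in $L^1$.

After convolution, frequencies above $q/L^2$ are negligible. Fourier inversion bounds the difference of the two smoothed densities uniformly. Integrating against $f$ on the disc of radius $L^2$, whose complement is negligible, proves (a) and (b). ∎

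The next lemma describes the population equations near the plane.

**Lemma 7.** *Let $(a,\theta)$ range over a bounded set, with $|c|$ bounded below in the Lipschitz case. Put $\mathcal G(\theta)=\mathbb E[\psi(Y,a+\theta^TV)V]$ and $\rho=|\delta|+q^{-1/2}$. Evaluate (2) at $(a,c)$. Then:*

*a) $|\mathcal G(\theta(c))-\theta(\mathbb E[\psi_gg])|=\tilde O(q^{-1/2})$.*

*b) $\delta^T\big(\mathcal G(\theta(c))-\mathcal G(\theta)\big)\ge|\delta|^2/C$.*

*c) $\mathbb E[\psi(Y,a+\theta^TV)R_j]=A\beta_j-hb_j+\langle Q,S_j\rangle+\tilde O(\rho^2)$ in the smooth case. In the Lipschitz case the error is $\tilde O(\rho^{3/2})$.*

*In particular, by (a) and (b),*

$$|\delta^T\mathcal G(\theta)|\le\epsilon|\delta|\quad\Longrightarrow\quad|\delta|\le C\epsilon+\tilde O(q^{-1/2}).\tag{A-5}$$

**Proof.** For (a), apply Lemma 1(b) to the coordinates of $V$. The remainders have Euclidean norm $\tilde O(q^{-1/2})$. So does the vector of skewness terms, since its norm is at most $C\max_{l,m}\operatorname{sd}(V^TB_lB_m^TV)/q$.

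Integration by parts in $g_2$ gives $\mathbb E[\psi_gg]=(A,0)-hc$. So Lemma 1(b) proves (c) when $\delta=0$. Put $U_t=a+c^T\xi+t\delta^TV$. It remains to prove (b) and

$$\mathbb E\big[(\psi(Y,U_0)-\psi(Y,U_1))R_j\big]=h\,\mathbb E[R_j\delta^TV]+\text{the stated error}.\tag{A-6}$$

In the smooth case, (A-6) follows from Taylor's formula and Lemma 1(a). For (b), note that $-\psi'$ is bounded below on compact sets. By (F1), at least half of $\mathbb E(\delta^TV)^2$ comes from an event $\{|U_t|\le C\}$.

Now consider the Lipschitz case. Let $k_\zeta$ be the triangular probability density on $[-\zeta,\zeta]$. Smoothing $\bar\psi$ in $u$ shows that, for any linear functional $W$,

$$\mathbb E\big[(\psi(Y,U_0)-\psi(Y,U_1))W\big]=\lim_{\zeta\downarrow0}\int_0^1\!\!\int\mathbb E\big[w(\xi_1,v)k_\zeta(U_t-v)\,\delta^TV\,W\big]\mu(dv)\,dt.\tag{A-7}$$

Put $Z=\delta^TV/|\delta|$. Write $\xi_1,Z,R_j$ as affine functions, with bounded coefficients, of $U_t$ and an isotropic vector $\mathbf z\in\mathbb R^3$ uncorrelated with $U_t$. Add independent Gaussian coordinates if necessary. The joint density $f(u,\mathbf z)$ is log-concave and obeys the exponential bound in (F1).

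*Proof of (b).* By monotonicity it suffices to treat $|\delta|$ below a small constant. Fix a compact interval of positive $\mu$-measure. The law of $U_t$ is close to $N(a,|c|^2)$, so by unimodality its density is at least $1/C$ near that interval. The pair $(U_t,Z)$ has bounded density, because its covariance determinant is $\operatorname{var}U_0$. Hence the part of a section $\{U_t=u\}$ on which $|\xi_1|>T$ or $|Z|<1/T$ has mass at most $C/T$.

Take $T$ large and $W=\delta^TV$. For $v$ in the interval, the expectation in (A-7) is at least $|\delta|^2\min_{|z|\le T}w(z,v)/(CT^2)$. This proves (b).

*Proof of (A-6).* We may assume that $\rho$ is below a large negative power of $L$, since otherwise the claim is trivial. Values $|v|>L^2$ contribute negligibly, and the others have $\mu$-mass $O(L^2)$. Fix $v$. Let $\Phi=w(\xi_1,v)ZR_j$, with $Z$ and $R_j$ clipped at $\pm L^2$. Its supremum and Lipschitz constant are $\tilde O(1)$. We claim that

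$$I(u)=\int\Phi\,f(u,\mathbf z)\,d\mathbf z\quad\text{varies by }\tilde O(\sqrt\rho)\text{ on }|u-v|\le\sqrt\rho.\tag{A-8}$$

By Lemma 1(a), the Kolmogorov distance from $U_t$ to $N(a,|c|^2)$ is at most some $\rho'=\tilde O(\rho)$, and we take $\rho'\ge\rho$.

Suppose first that $\mathbb P(U_t>v+2)<\rho'$. The normal tail at $v+2$ is then at most $2\rho'$, so $\mathbb P(U_t>v-2)\le C\sqrt{\rho'}$. By unimodality the density of $U_t$ is $O(\sqrt{\rho'})$ beyond $v-1$, and (A-8) follows. The case $\mathbb P(U_t<v-2)<\rho'$ is the same.

Otherwise both tails have mass at least $q^{-1/2}$. The set $\{f<q^{-2}\}$ has probability $O(1/q)$. So there is a point $(u_1,\mathbf z_1)$ with $u_1>v+2$ and $f(u_1,\mathbf z_1)\ge q^{-2}$, and its norm is $O(L)$. For $u<u'$ in the window, write $u'=(1-\epsilon)u+\epsilon u_1$, where $\epsilon\le u'-u$. Log-concavity gives

$$f\big(u',(1-\epsilon)\mathbf z+\epsilon\mathbf z_1\big)\ge(1-CL\epsilon)f(u,\mathbf z).$$

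Thus the section at $u'$ dominates $1-O(L\epsilon)$ times the image of the section at $u$ under $\mathbf z\mapsto(1-\epsilon)\mathbf z+\epsilon\mathbf z_1$. A point to the left of $v-2$ gives the reverse comparison, so the two sections differ in mass by $\tilde O(u'-u)$. Since $\Phi$ is Lipschitz, $|I(u')-I(u)|=\tilde O(u'-u)$. This proves (A-8).

We now make four replacements in $\mathbb E[\Phi k_\zeta(U_t-v)]$, each at a cost $\tilde O(\sqrt\rho)$.

1. Replace $k_\zeta$ by $k_{\sqrt\rho}$, using (A-8).
2. Replace $U_t$ by $U_0$. Up to a negligible event, the kernel changes by $\tilde O(1)$, and only on a set of probability $O(\sqrt\rho)$.
3. Remove the clipping and apply Lemma 1(a), with a test function of size $O(\rho^{-1/2})$. This gives $\mathbb E[ZR_j]\,\mathbb E[w(g_1,v)k_{\sqrt\rho}(a+c^Tg-v)]$.
4. Let the bandwidth tend to zero in the Gaussian expectation, using that $w$ is Lipschitz in its first argument.

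The $\mu$-integral of the last limit is $h$. Multiplying by $|\delta|$ proves (A-6). ∎

**Proof of Theorem 2(b).** The condition on $s^T\hat b_{\mathcal A}$ bounds $|\hat c|$ below. Cover the parameter region by a product of $n^{-2}$-nets for $(a,c)$ and for $\delta$. These have $n^{O(1)}$ and $e^{O(qL)}$ points. Let $\vartheta$ be a net point nearest to $\hat\vartheta$, and put $U=x^T\vartheta$. By monotonicity,

$$|\hat\psi_i-\psi(Y_i,U_i)|\le\psi(Y_i,U_i-1/n)-\psi(Y_i,U_i+1/n).$$

For a fixed net point the right side is bounded and has mean $O(1/n)$. By Bernstein's inequality its sample average is $\tilde O(q/n)$, uniformly over the net. Replacing $\hat\psi$ by $\psi(Y,U)$ therefore changes $\mathbb P_n[\hat\psi R_j]$ by $\tilde O(q/n)$. By (F3), it changes $\mathbb P_n[\hat\psi V]$ by $\tilde O(\sqrt{q/n})$.

Bernstein's inequality and a net of the unit sphere also give $|(\mathbb P_n-\mathbb P)[\psi(Y,U)V]|=\tilde O(\sqrt{q/n})$ uniformly. Since $\mathbb P_n[\hat\psi V]=\tau\theta(e)$ is orthogonal to $\delta$, (A-5) yields

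$$\rho=\tilde O(\rho_n),\qquad\rho_n=q^{-1/2}+\sqrt{q/n}.$$

The variable $U_0=a+c^T\xi$ ranges over polynomially many choices, so $(\mathbb P_n-\mathbb P)[\psi(Y,U_0)R_j]=\tilde O(n^{-1/2})$. By L2, the variance of $(\psi(Y,U)-\psi(Y,U_0))R_j$ is $\tilde O(\rho)$. Its centered average is therefore $\tilde O(\sqrt{q\rho/n}+q/n)$, uniformly over the net and $j$. All these errors are $\tilde O(\rho_n^{3/2})$, and Lemma 7(c) completes the proof. ∎

**Lemma 8.** *In the smooth case, put $x^{(j)}=(x,R_j)$. Except with negligible probability, uniformly in $j$ and in $\vartheta$ in a bounded set,*

$$\big\|(\mathbb P_n-\mathbb P)[\psi'(Y,x^T\vartheta)x^{(j)}x^{(j)T}]\big\|=o(1).$$

*Moreover, on bounded sets the empirical risk is $1/C$-strongly convex in $\vartheta$, and it and its gradient are within $o(1)$ of their expectations.*

**Proof.** Test the matrix against a unit vector $u$, and replace $(u^Tx^{(j)})^2$ by its minimum with $T^2$. Symmetrization, contraction and the bounded differences inequality give a uniform deviation $C_T\sqrt{q/n}$ for the truncated class. This holds with or without the factor $\psi'$.

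By (F3) and a bound on the sample mean, $\|(\mathbb P_n-\mathbb P)x^{(j)}x^{(j)T}\|=O(\sqrt{q/n})$. Subtracting the truncated class shows that the discarded part is at most $C_T\sqrt{q/n}+Ce^{-T/C}$. Let $T$ grow slowly.

The population Hessian is bounded below, by the argument for Lemma 7(b). At $\vartheta=0$ the score is bounded, so Bernstein's inequality and a net bound the gradient error by $C\sqrt{q/n}$. Integrating the Hessian gives the remaining claims. ∎

**Proof of Theorem 2(a).** We use the leave-one-out expansion of El Karoui et al. (2013). The main point is that the *mean* of the estimate solves the population equations of a slightly modified loss, to which Lemma 7 applies.

Fix $\tau\in\mathcal T_M$. Put $\vartheta^\circ=(a_\tau,\theta(c_\tau))$ and $\psi_i^\circ=\psi(Y_i,x_i^T\vartheta^\circ)$. By Lemmas 1(a), 7(a) and 8, the restricted objective has gradient $o(1)$ at $\vartheta^\circ$ and is strongly convex nearby. So it has a unique minimizer, and $|\hat\vartheta-\vartheta^\circ|=o(1)$.

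To take expectations, define all minimizers over one large fixed ball. Every variable below then has polynomially bounded moments, and events of negligible probability can be ignored. We work where Lemma 8 and $|x_i|\le3\sqrt q$ hold, both for the sample and for each sample with one observation deleted.

*Step 1: deleting one observation.* Let $\vartheta'$ minimize the objective with the first summand removed, and let $H$ be the Hessian of that objective at $\vartheta'$. Both are independent of $(Y_1,X_1)$. For $\kappa\ge0$, let $\Psi_\kappa(y,u)$ be the unique solution of $\Psi=\psi(y,u+\kappa\Psi)$. Then $|\Psi_\kappa|\le|\psi(y,u)|$ and $|\partial_\kappa\Psi_\kappa|\le C|\psi(y,u)|$. Put

$$\tilde\psi=\Psi_{x_1^TH^{-1}x_1/n}(Y_1,x_1^T\vartheta'),\qquad d=\frac{\tilde\psi}nH^{-1}x_1,\qquad\Omega^2=\frac1n\sum_{i\ge2}(x_i^Td)^4 .$$

In the gradient of the full objective at $\vartheta'+d$, the term $Hd$ cancels the contribution of observation 1. By (F3), the Taylor remainder has norm at most $C\Omega$. Strong convexity gives

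$$|\hat\vartheta-\vartheta'-d|\le C\Omega.\tag{A-9}$$

Conditionally on the other observations, (F1) gives, for fixed $k$ and $u$,

$$\|u^Td\|_k\le C_k|u|/n,\qquad\|\Omega\|_k\le C_kq/n^2.\tag{A-10}$$

The same bounds hold up to powers of $L$ except with negligible probability. The Efron–Stein inequality gives $\operatorname{cov}(\hat\vartheta)\preceq CI/n$. By (A-9) and (A-10), the same holds for $\vartheta'$, and $|\mathbb E\hat\vartheta-\mathbb E\vartheta'|\le C/n$.

*Step 2: the mean.* Put $m=\mathbb E\vartheta'$ and $\zeta=\vartheta'-m$. Put $\kappa=\operatorname{tr}(H^{-1})/n=O(q/n)$, with $\kappa=0$ on the exceptional event for the deleted sample. Let $R$ be a linear functional of $X_1$ with bounded variance.

By (A-9), $\|\hat\psi_1-\tilde\psi\|_2\le Cq^{3/2}/n^2$. By (F2), $\|x_1^TH^{-1}x_1/n-\kappa\|_2\le C\sqrt{Lq}/n$. Hence

$$\mathbb E[\hat\psi_1R]=\mathbb E\big[\chi(Y_1,x_1^Tm;x_1)R\big]+o(\sqrt{L/n}),\qquad\chi(y,u;x)=\mathbb E_{\kappa,\zeta}\Psi_\kappa(y,u+x^T\zeta).\tag{A-11}$$

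Let $\chi(y,u)=\mathbb E_x\chi(y,u;x)$ and $f(y,u;x)=\chi(y,u;x)-\chi(y,u)$. Since $\mathbb E\zeta=0$,

$$\nabla_xf=\mathbb E\big[\big(\partial_u\Psi_\kappa(y,u+x^T\zeta)-\psi'(y,u)\big)\zeta\big].$$

The covariance bound of Step 1 gives $|\nabla_xf|\le Cn^{-1/2}\big(|x|/\sqrt n+(1+|u|)q/n\big)$. By (F2),

$$\|f(y,u;x_1)\|_2\le C\sqrt{L/n}\,\sqrt{q/n}\,(1+|u|).$$

Also, $\partial_u\Psi_\kappa$ is Lipschitz in $(y,u)$. So, by the same argument, increments of $f$ have subexponential norm at most $C\sqrt{L/n}\,(|y-y'|+|u-u'|)$. Chaining from an $\epsilon$-net gives, for each integer $k$,

$$\Big\|\sup_{y\in\mathcal Y,\ u\in[k,k+1]}|f(y,u;x_1)|\Big\|_2\le C\sqrt{L/n}\,\Big(\frac{(1+|k|)\sqrt{q/n}}\epsilon+\epsilon\log\frac1\epsilon\Big).$$

Take $\epsilon=(q/n)^{1/4}$, multiply by $\|R\,\mathbb 1\{x_1^Tm\in[k,k+1]\}\|_2\le Ce^{-|k|/C}$, and sum over $k$. With (A-11) and exchangeability, this gives, uniformly in $R$,

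$$\mathbb E\,\mathbb P_n[\hat\psi R]=\mathbb E[\chi(Y,x^Tm)R]+o(\sqrt{L/n}).\tag{A-12}$$

The function $\chi$ is decreasing in $u$. Both $\chi$ and $\partial_u\chi$ are uniformly Lipschitz, and they differ from $\psi$ and $\psi'$ by $O(\sqrt{q/n}\,(1+|u|))$. So Lemma 7 applies to $\chi$, with uniform constants.

The vector $\mathbb P_n[\hat\psi V]=\tau\theta(e)$ lies in the plane. By (A-12) and (A-5), the off-plane part of $m$ therefore has norm $\tilde O(q^{-1/2})$. Lemma 7(c) now gives

$$\mathbb E\,\mathbb P_n[\hat\psi R_j]=A\beta_j-h\,\mathbb E\hat b_j+\langle Q,S_j\rangle+o(\sqrt{L/n})+\tilde O(q^{-1}).\tag{A-13}$$

Here $A,h,Q$ are computed from $\chi$ at $m$. They are deterministic and within $o(1)$ of $A_\tau,h_\tau,Q_\tau$.

*Step 3: the fluctuations.* Put $T_j=\mathbb P_n[(\hat\psi-\psi^\circ)R_j]+h\hat b_j$. Let $T_j^{(i)}$ be the same statistic with observation $i$ removed. Taylor's formula, Cauchy–Schwarz and (A-9) give

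$$T_j-T_j^{(1)}=\tfrac1n(\hat\psi_1-\psi_1^\circ)R_{1j}+v_j^Td+O(\Omega),\qquad v_j=h\,\mathbb E[R_jx]+\frac1n\sum_{i\ge2}\psi'(Y_i,x_i^T\vartheta')R_{ij}x_i .$$

Lemmas 8 and 1(a) give $|v_j|=o(1)$. Also,

$$|\hat\psi_1-\psi_1^\circ|\le C\big(|x_1^T(\vartheta'-\vartheta^\circ)|+|\tilde\psi|\,q/n+\sqrt q\,\Omega\big).$$

By (A-10), after discarding an event of negligible probability, $T_j-T_j^{(1)}$ is bounded by $\tilde O(1/n)$. Its second moment given the other observations is $o(n^{-2})$, uniformly.

The $i$th Doob martingale difference of $T_j$ equals that of $T_j-T_j^{(i)}$. So, up to a term of negligible $L^1$ norm, $T_j-\mathbb ET_j$ is a martingale with increments $\tilde O(1/n)$ and predictable variance $o(1/n)$. Bernstein's inequality for martingales gives

$$|T_j-\mathbb ET_j|=o(\sqrt{L/n})$$

with probability $1-O(e^{-10L})$. Together with (A-13), this is (5).

Finally, take a union bound over $j$ and an $n^{-2}$-net of $\mathcal T_M$. By strong convexity $\hat\vartheta$ and $\vartheta^\circ$ are Lipschitz in $\tau$, so the bound extends to all of $\mathcal T_M$. ∎

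### A.3 Proof of results in Section 3

**Lemma 9.** *Put $\vartheta^*=(a^*,\theta(c^*))$. There is a constant $M_0$, and for each $\epsilon>0$ a constant $\tau_0>0$, such that with probability tending to one:*

*a) For $\tau\le\tau_0$, restricted estimates exist and all lie within $\epsilon$ of $\vartheta^*$.*

*b) Every sign-correct minimizer of (1) has $|\hat a|+|\hat b|\le M_0$. In the smooth case its $\tau$ belongs to $\mathcal T_{M_0}$.*

**Proof.** Take $\epsilon$ small. On the sphere $|\vartheta-\vartheta^*|=\epsilon$, Lemmas 1(a) and 7(a,b) bound the population risk below by $r(a,c)+|\delta|^2/C-o(1)$. By L1, this exceeds the risk at $\vartheta^*$ by a positive constant. The empirical risk converges uniformly on bounded sets, by Lemma 8 or, in the Lipschitz case, by contraction. By convexity, the empirical excess risk outside the sphere is at least $|\vartheta-\vartheta^*|/C_\epsilon$.

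The linear penalty has slope $O(\tau)$, which proves (a). A minimizer of (1) has empirical risk at most zero, by comparison with the origin. This proves the first claim in (b).

For the second claim, $\tau$ is bounded because $\tau\theta(e)=\mathbb P_n[\hat\psi V]$. Let $(a^\circ,c^\circ)$ minimize $r_\tau=r+\tau e^Tc$ over a ball whose radius exceeds the bound on $|(\hat a,\hat c)|$ by one. Put $\vartheta^\circ=(a^\circ,\theta(c^\circ))$. Strong convexity and Lemmas 1(a), 7(a) and 8 give

$$|\hat\vartheta-\vartheta^\circ|^2/C\le-\nabla r_\tau(a^\circ,c^\circ)^T\big((\hat a,\hat c)-(a^\circ,c^\circ)\big)+o(1)\le o(1).$$

So $(a^\circ,c^\circ)$ is interior, and hence a global minimizer. ∎

**Proof of Theorem 3.** In the smooth case, truncation and Bernstein's inequality on a net give $\max_j|N_j|\le C\sqrt{L/n}$, uniformly on $\mathcal T_M$. So in both cases (3) and (5) give

$$\begin{aligned}\sqrt q\,h\,s_j\hat b_j&=AD_{jj}-\tau s_j(\Sigma_{\mathcal A}^{-1}s)_j+O(\varepsilon_n)&&(j\in\mathcal A),\\\sqrt q\,\mathbb P_n[\hat\psi X_j]&=\tau\omega_j+O(\varepsilon_n)&&(j\notin\mathcal A).\end{aligned}\tag{A-14}$$

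For (a), $\tau$ is small because $\|\Sigma_{\mathcal A}^{-1}s\|_\infty\ge1/K$. By Lemma 9(a), every restricted estimate is near $\vartheta^*$. Since $e^Tc^*=c_1^*\operatorname{tr}(D)/q\ge1/C$, Theorem 2 applies with a large constant $M$, and $A,h\ge1/C$. Then (A-14) gives (4) with strict inequalities, so (1) has a sign-correct minimizer.

Strictness forces any other minimizer $b'$ to be supported on $\mathcal A$, with $s^Tb'_{\mathcal A}=\|b'\|_1$. It is therefore a restricted estimate, and so is sign-correct.

For (b), Lemma 9(b) shows that Theorem 2 applies to any sign-correct minimizer under consideration. At a coordinate with $|\omega_j|=1+|\eta|$, the second line of (A-14) contradicts (4). ∎

**Proof of Theorem 4.** Here $q^{-1/2}=O(\sqrt{L/n})$. By (3) and (5), uniformly on $\mathcal T_M$,

$$\max\Big\{\max_{j\in\mathcal A}(-hs_j\hat b_j),\ \max_{j\notin\mathcal A}\big(|\mathbb P_n[\hat\psi X_j]|-\lambda\big)\Big\}=\Xi_\tau(N)+o(\sqrt{L/n}).$$

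By (4) and Lemma 9(b), it suffices to show that

$$\sup_{\tau\in\mathcal T_M}\big|\Xi_\tau(N)-\mathbb E\,\Xi_\tau(\sigma_\tau G/\sqrt n)\big|=o_P(\sqrt{L/n}).\tag{A-15}$$

The quantities $a_\tau,c_\tau,A_\tau,\sigma_\tau$ are Lipschitz in $\tau$. By Lemma 1(c) and Bernstein's inequality on an $n^{-2}$-net, moving $\tau$ by $1/L$ changes both terms in (A-15) by $o(\sqrt{L/n})$. So only $O(L)$ values of $\tau$ need be treated.

Fix one of them. The vector $\sqrt nN$ is a normalized sum of independent centered vectors, whose sup-norms have third moment $\tilde O(1)$. By Lemma 1(a), its covariance agrees entrywise with that of $\sigma_\tau G$ up to $\tilde O(q^{-1/2})$.

The function $\sqrt n\,\Xi_\tau(\cdot/\sqrt n)$ is a maximum of at most $2p$ shifted signed coordinates. As in Chatterjee (2005), replace the maximum by $L^{-1}\log\sum\exp(L\,\cdot)$. This changes it by $O(1)$, and the first three derivative arrays now have $\ell_1$ norm $\tilde O(1)$. Replace the summands one at a time by copies of $\sigma_\tau G$. By Taylor's formula, the expectation of any function of the smoothed maximum with three bounded derivatives changes in total by $\tilde O(q^{-1/2}+n^{-1/2})$.

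The Gaussian maximum deviates from its mean by more than $L^{1/4}$ with probability at most $2e^{-\sqrt L/C}$. Using a smooth indicator, the difference in (A-15) exceeds $2L^{1/4}/\sqrt n$ with probability $o(1/L)$. A union bound proves (A-15). ∎

**Proof of Corollary 5.** Now $e=(1,0)$, $\omega=0$, $G\sim N(0,I)$ and $A_\tau=\tau+h_\tau c_{\tau,1}$. The maximum of $k$ independent standard Gaussians is $(1+o(1))\sqrt{2\log k}$. So, uniformly on the compact set $\mathcal T_M$,

$$\sqrt q\ \mathbb E\,\Xi_\tau(\sigma_\tau G/\sqrt n)\to\max\big\{\sigma_\tau\sqrt{\gamma/\nu}-h_\tau c_{\tau,1},\ \sigma_\tau/\sqrt\nu-\tau\big\}.$$

If $\nu>\nu^*$, the limit is negative at some $\tau$, which lies in $\mathcal T_M$ for large $M$. If $\nu<\nu^*$, the limit is continuous and positive everywhere. For $\tau=0$ this uses $\sigma_0>0$, and for $c_{\tau,1}\le0$ it uses $\sigma_\tau\ge\tau>0$. Apply Theorem 4. ∎

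### A.4 Proof of results in Section 4

**Proof of Proposition 6.** *The design.* Let $q$ be even, $p=q+1$ and $n=q^2$. Let $T\sim\mathrm{Gamma}(q+1,1)$, and let $U$ be independent and uniform on $[-\sqrt3,\sqrt3]^q$. Put

$$X_{\mathcal A}=\frac{TU}{\sqrt{(q+1)(q+2)}},\qquad X_p=\frac{T-q-1}{\sqrt{q+1}}.$$

The density of $(T,TU)$ is proportional to $e^{-t}$ on a convex cone. So $X$ is log-concave, and $\Sigma=I$. By symmetry $S_j=0$ for $j\in\mathcal A$. Since $\operatorname{cov}(T,T^2)=2(q+1)(q+2)$, we have $S_p=2I/\sqrt{q+1}$. Thus

$$\sqrt q\,\langle Q,S_p\rangle=k(a,c)+o(1),\qquad k(a,c)=\mathbb E[\psi_g(|g|^2-2)].$$

Let half the entries of $D$ equal $\epsilon$, and half equal $\sqrt{2-\epsilon^2}$. The lower bound on the entries of $D$ was not used in Theorem 2 or Lemma 9, so their constants do not depend on small $\epsilon$. Take $\pi(z)=\varphi(\alpha+z)$, where $\varphi$ is the logistic function. We choose a small $\alpha\ne0$ first, and then $\epsilon$.

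*The SVM.* Put $t=\alpha+g_1$ and $f(t)=\varphi(t)e^{-t^2/2}$. For $c_1>0$ and $c_2=0$, let $t_\pm$ be the values of $t$ at which $a+c_1g_1=\pm1$. Up to a common positive factor, $\mathbb E[\psi_gt^m]$ equals

$$J_m=\int_{-\infty}^{t_+}t^mf(t)e^{\alpha t}dt-\int_{t_-}^\infty t^mf(-t)e^{\alpha t}dt .$$

Stationarity of $r$ means $J_0=J_1=0$. At $\alpha=0$ this holds for $t_\pm=\pm t_0$, where $t_0>0$ solves $\int_{-\infty}^{t_0}tf=0$. There $J_2=0$ as well. The Jacobian of $(J_0,J_1)$ in $(t_+,t_-)$ has determinant $-2t_0f(t_0)^2\ne0$, and $\partial_\alpha J_m=J_{m+1}$.

So the stationary point persists for small $\alpha$, with $t_\pm'(0)=0$. The Hessian of $r$ there is positive definite, which gives L1. Along this curve,

$$\frac{dJ_2}{d\alpha}\Big|_{\alpha=0}=J_3=2\int_{-\infty}^{t_0}t(t^2-t_0^2)f(t)\,dt<0 .$$

Indeed, the integrand is negative below $-t_0$. The integral over $[-t_0,t_0]$ is negative because $f(t)>f(-t)$ for $t>0$. Hence $k^*=k(a^*,c^*)\ne0$ for small $\alpha\ne0$.

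For the hinge loss, integration by parts gives $A=\mathbb E\,\partial_z\bar\psi\le1/2$. Apply (3) and (5) to a sign-correct minimizer with $\|\hat b\|_1\ge\sqrt q/M$, at a coordinate with $D_{jj}=\epsilon$. This gives $\tau\le\epsilon/2+o(1)$. For small $\epsilon$, Lemma 9(a) then gives $|k(\hat a,\hat c)|\ge|k^*|/2>\epsilon$. But $\sqrt q\,\mathbb P_n[\hat\psi X_p]=k(\hat a,\hat c)+o(1)$, which contradicts (4).

*Logistic regression.* The model is correct, so $\mathbb E[\psi_g\mid g]=0$ at $\tau=0$. To first order in $\tau$,

$$\mathbb E[\psi_g\mid g]=\tau\varphi'(\alpha+g_1)(u_0+u_1g_1+u_2g_2),$$

where $u$ is determined by $\mathbb E\psi_g=0$ and $\mathbb E[\psi_gg]=\tau e$. Therefore

$$k(a_\tau,c_\tau)=\tau k_1+O(\tau^2),\qquad k_1=\mathbb E\big[\varphi'(\alpha+g_1)(u_0+u_1g_1)(g_1^2-1)\big].$$

At $\alpha=0$, symmetry gives $u_0=k_1=0$. So $|k_1|\le1/2$ for small $\alpha$, uniformly in $\epsilon$. For a sufficiently small fixed $\tau>0$ we then have $|k(a_\tau,c_\tau)|<\tau<A_\tau\epsilon$. Since $\max_j|N_j|=o_P(q^{-1/2})$, equations (3) and (5) give (4). ∎
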